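# Locally Threshold Testable Languages in Strict Sense: Inference of Minimal Automata with Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference from positive data of the $(k,r)$-TTSS languages of Ruiz, España and García, with $k$ and $r$ given and deterministic automata as hypotheses. Their state-merging algorithm may need exponentially many examples even when the target automaton is small. We give an algorithm that runs in time polynomial in the sample, uniformly in $k$, $r$ and the alphabet, and returns the minimal automaton from a characteristic sample of size at most $\tau+2n^2$. Here $n$ is the number of states, and $\tau$ is the least size of a sample whose smallest $(k,r)$-TTSS superset is the target. For every target, this is optimal up to a polynomial among polynomial-time algorithms. For $r=2$, when only factors of length exactly $k$ are counted or when $k\le2$, we prove more: the minimal automaton of the smallest language containing a sample can be built in time polynomial in the sample and that automaton. The proof rests on an output-polynomial construction of the automaton of the simple paths between two vertices of a digraph. If shorter factors are also counted, $k\ge3$, $r\ge2$ and the alphabet is part of the input, no output-polynomial construction exists unless P = NP.

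## 1 Introduction

The $k$-testable languages in strict sense are specified by allowed prefixes, allowed suffixes and forbidden factors. They can be identified from positive data by a simple automaton construction [5]. Ruiz, España and García [13] extended them by letting each factor carry a bound, smaller than a threshold $r$, on its number of occurrences. They proved that the resulting $(k,r)$-TTSS languages are identifiable in the limit from positive data.

Their work offers two algorithms. The first builds a counter automaton for the smallest $(k,r)$-TTSS language containing the sample. It makes full use of the data, but that automaton can be exponentially larger than necessary. The second merges states of the prefix tree acceptor. It is fast, but it can require exponentially many examples (Section 5.1). Later work on string extension learning [7], lattice classes [8] and factored automata [9] learns families of this kind efficiently by changing the representation: the hypothesis is a table of constraints or a collection of small automata. Converting it into one minimal automaton is a separate problem.

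In this work we keep deterministic automata as hypotheses. For all $k$ and $r$ we obtain identification with polynomial time and data in the sense of de la Higuera [10], with data measured by the minimal automaton, the number of factors of the target, $k$ and $r$. The algorithm succeeds whenever the state-merging algorithm does. Its characteristic samples are, for each target, within a polynomial of the best possible. This part combines the smallest-language hypothesis with Angluin's method for learning from representative strings and membership queries [1].

Our principal technical result concerns $r=2$, the first threshold at which counting occurs. If only factors of length $k$ are counted, or if $k\le2$, we construct the minimal automaton of the smallest language in output-polynomial time. The sample then no longer has to exhibit the states of the automaton. We also show that, unless P = NP, this construction cannot be extended to $k\ge3$ when shorter factors are counted.

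The construction minimizes a deterministic automaton with some transitions of capacity one, in the terminology of Kupferman and Tamir [11]. The obstacle is that deciding whether an arc lies on a simple $s$–$t$ path is NP-complete [3]. We solve that problem in time polynomial in the automaton of the paths that avoid the arc. The closest earlier result is the next-to-shortest path algorithm of Chen, Wein and Zhang [2] (see also [12]), where the known paths are the shortest paths. From [2] we take the plan of finding the two ends of a path before its middle, and of deriving a contradiction from repeated collisions with the middle. Advancing two paths together goes back to [3]. In our setting there are no distance layers, and the known paths may form an arbitrary automaton.

## 2 Preliminaries and Notation

### 2.1 Formal languages and graphs

We write $\lambda$ for the empty word, $|x|_w$ for the number of occurrences of $w$ in $x$, and $\Pr(S)$ for the set of prefixes of words of $S$. The size of a finite set of words is $\|S\|=\sum_{x\in S}(|x|+1)$. Deterministic finite automata (DFA) may be partial. A DFA is *trim* if every state lies on an accepting run, and $n(L)$ is the number of states of the minimal trim DFA of $L$. The *residual* of $L$ by $x$ is $\{y:xy\in L\}$.

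Walks in a digraph are treated as words over its vertices. A *path* is a walk without repeated vertices, and every walk contains a path with the same ends. For a path $Z$, the subpath from $u$ to $v$ is $Z[u..v]$. A round bracket excludes an end, and an omitted end means the corresponding end of $Z$. Set operations on words refer to their vertices.

### 2.2 Language inference from positive presentation

A *sample* of $L$ is a finite subset of $L$. Our inference algorithms map samples to DFA. A sample $C$ of $L$ is *characteristic* for an algorithm if the algorithm returns a DFA for $L$ on every sample $S$ with $C\subseteq S\subseteq L$. If that DFA is always the minimal one, the algorithm identifies $L$ in the limit [6]. A sample *visits* a state if one of its prefixes leads to that state.

The alphabet is part of the input. The polynomials in our running times do not depend on $k$, $r$ or the alphabet.

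## 3 Locally Threshold Testable Languages in Strict Sense

Let $W$ be the set of counted factors. We speak of *window counting* when $W=\Sigma^k$, and of *full counting* when $W$ consists of all nonempty words of length at most $k$. Both appear in [13]: the definition admits shorter factors, while the automaton of its Section 4.2 counts factors of length $k$. Our statements cover both unless one is specified.

A $(k,r)$-TTSS language is given by a set $L_0$ of words shorter than $k-1$, sets $I,F\subseteq\Sigma^{k-1}$, and a function $g:W\to\{0,\dots,r-1\}\cup\{\infty\}$. It equals

$$L_0\cup\{x\in I\Sigma^*\cap\Sigma^*F:\ |x|_w\le g(w)\text{ for all }w\in W\}.$$

Given a nonempty sample $S$, put its words shorter than $k-1$ in $L_0$. From the other words, collect the prefixes and suffixes of length $k-1$ in $I$ and $F$. Let $g(w)$ be the largest number of occurrences of $w$ in one of these words, replaced by $\infty$ if it reaches $r$. This defines the smallest $(k,r)$-TTSS language containing $S$, written $L_{k,r}(S)$ [13]. Only the nonzero values of $g$ are stored. Values of $k$ or $r$ above $\|S\|+1$ can be lowered to that number without changing the language.

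We say that $S$ *determines* $L$ if $L_{k,r}(S)=L$. The least size of such a sample is $\tau(L)$.

Let $\Delta$ be the usual sliding-window automaton of $S$. Its states are the prefixes of $S$ shorter than $k-1$ and the factors of $S$ of length $k-1$. On short states it follows the prefix tree. It has one further transition for each factor of length $k$, and its final states are $L_0\cup F$. A word belongs to $L_{k,r}(S)$ exactly when $\Delta$ accepts it and, if its length is at least $k-1$, it respects the finite positive values of $g$.

Thus $L_{k,r}(S)$ is an intersection of polynomially many DFA languages, each with an automaton of polynomial size. Membership in $L_{k,r}(S)$, and inclusion of the language of a given DFA in it, are therefore decidable in polynomial time.

## 4 Minimal Automaton of the Smallest $(k,r)$-TTSS Language Containing a Sample

### 4.1 Paths through a given arc

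For a digraph $H$ with distinct vertices $s,t$, let $\Pi(H)$ be its set of $s$–$t$ paths.

**Lemma 1.** *Given $H$, an arc $e$, and a trim DFA $D$ accepting $\Pi(H-e)$, one can decide in time polynomial in $|H|+|D|$ whether some $s$–$t$ path uses $e$.*

*Proof.* Call an $s$–$t$ path *new* if it uses $e$, and *old* otherwise. Prefixes and suffixes of old paths are also called old. If there is no old path, the question is one of reachability, so assume there is one.

For a state $p$, let $\mathrm{Pre}(p)$ be the set of vertices occurring in words that lead to $p$. No word accepted from $p$ contains such a vertex. For each ordered pair of states, fix a word leading from the first to the second, if there is one, and call it a *connector*.

**The procedure.** We make a bounded number of guesses, each among polynomially many values, so all combinations can be tried. First guess a state $q$ and connectors $J_0,J_1$.

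A *pair* $(X,Y)$ consists of disjoint words such that $D$ can read $X$ from its initial state and $Y$ from $q$. Its *signature* records the two lengths, the two states reached, the last vertex of $X$, and the first and last vertices of $Y$, when they exist. Pairs of words are ordered by $(|X|,|Y|)$, then lexicographically by $X$, and then by $Y$.

A *round* starts from a base pair and two sets $\mathcal X,\mathcal Y$ of forbidden vertices. It keeps the base and proceeds by increasing total length. Its *candidates* are the pairs obtained from a kept pair by appending one vertex, either to $X$ from outside $\mathcal X$, or to $Y$ from outside $\mathcal Y$. It keeps the least candidate of each signature. A round takes polynomial time.

Run seven rounds. The first has base $(s,\lambda)$ and $\mathcal X=\mathcal Y=J_0\cup J_1$. Between rounds do the following:

- Guess two candidates, called the *loser* and the *winner*. The loser becomes the next base.
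- Add to both forbidden sets the vertices that the winner appended to the previous base.
- Optionally add one guessed set $\mathrm{Pre}(p)$ to $\mathcal X$, and one to $\mathcal Y$.

For every candidate $(X,Y)$, test whether $XY$ is a new path. Also, for every vertex $m$, search by reachability for one $s$–$t$ path of the form $XmZY$, and test whether it is new. Accept if any test succeeds.

Acceptance is always correct. We assume that a new path exists and describe successful guesses.

**Step 1: an extremal path.** Consider the factorizations $\omega=PMQ$ of new paths in which $P$ is a nonempty old prefix and $Q$ a nonempty old suffix. Choose one with $|M|$ minimum and, subject to this, with $(P,Q)$ least. Write $M=M_1M_2$, where $e$ joins $PM_1$ to $M_2Q$.

If $M\ne\lambda$, let $m$ and $m'$ be its first and last vertices. By minimality, $Pm$ is not an old prefix and $m'Q$ is not an old suffix. Consequently:

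**(S1)** Every path in $H-e$ from $M_1$ to $Q$ meets $P$.

**(S2)** Every path in $H-e$ from $P$ to $M_2$ meets $Q$.

Indeed, a counterexample to (S1) gives a walk from $m$ to $t$ avoiding $P$ and $e$, which makes $Pm$ old. The argument for (S2) is symmetric.

If $(P,Q)$ is ever a candidate, the procedure accepts. Either $PQ$ is new, or a path $PmZQ$ exists and every such path is new. Suppose from now on that $(P,Q)$ is not a candidate in any of the seven rounds described below.

**Step 2: the staircase.** Write $P=P_iP^i$ and $Q=Q_jQ^j$, where $|P_i|=i$ and $|Q_j|=j$. Call $(i,j)$ *joinable* if $P_iZQ^j$ is an old path for some $Z$. Decreasing $i$ or increasing $j$ preserves joinability. Both $(1,0)$ and $(|P|,|Q|)$ are joinable.

Start at $(1,0)$. Increase $i$ by one whenever the result is joinable, and otherwise increase $j$ by one. This *staircase* ends at $(|P|,|Q|)$. Its points are joinable, and at each of them

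$$i<|P|\text{ and }j>0\quad\Longrightarrow\quad(i+1,j-1)\text{ is not joinable}.\tag{1}$$

Let $\alpha$ be largest with $(\alpha,0)$ joinable, and $\beta$ least with $(|P|,\beta)$ joinable. On the staircase, $j>0$ implies $i\ge\alpha$, and $i<|P|$ implies $j\le\beta$.

Guess connectors such that $P_\alpha J_0Q$ and $PJ_1Q^\beta$ are old paths, and let $q$ be the state reached by $P_\alpha J_0$. Both connectors avoid $\omega$. For $J_0$, a vertex on $P^\alpha$ would give a shortcut contradicting the choice of $\alpha$, and then (S1) and (S2) exclude vertices of $M$. The argument for $J_1$ is symmetric.

**Step 3: the exchange in a round.** We maintain that the base is a staircase pair $(P_i,Q_j)$, that $P^i$ avoids $\mathcal X$, and that $Q^j$ avoids $\mathcal Y$. If a staircase pair is kept, the next one is a candidate. Hence round $\rho$ has a first staircase pair that is a candidate but is not kept. Choose it as the loser, and choose the kept pair with the same signature as the winner.

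Let the base and the loser have indices $(i_{\rho-1},j_{\rho-1})$ and $(i_\rho,j_\rho)$. Suppose the loser appends $(X_\rho,Y_\rho)$ to the base and the winner appends $(X'_\rho,Y'_\rho)$. Let $P'_\rho,Q'_\rho$ result from making these replacements in $P,Q$. By equality of signatures, they are an old prefix and an old suffix with the same ends as $P,Q$. Equality of the states also gives:

**(F)** An old path beginning with $P_{i_\rho}$ has no later vertex in $X'_\rho$. An old path beginning with $P_\alpha J_0Q_{j_\rho}$ has no later vertex in $Y'_\rho$.

We claim that $P'_\rho$ and $Q'_\rho$ are disjoint. The two components of the winner are disjoint. Its first component avoids $Q^{j_\rho}$, because it reaches the same state as $P_{i_\rho}$ and $(i_\rho,j_\rho)$ is joinable. It remains to show that $Y'_\rho$ avoids $P^{i_\rho}$.

Otherwise, let $z$ be the last vertex of $Y'_\rho$ on $P^{i_\rho}$. Then $P'_\rho[..z]\,Y'_\rho(z..]\,Q^{j_\rho}$ is an old path. Replacing the winner's first component by $P_{i_\rho}$ gives another old path. Since $Y'_\rho$ and $Y_\rho$ have the same last vertex, this path makes $(i_\rho+1,j_\rho-1)$ joinable, contrary to (1).

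Together with the forbidden sets, the claim gives:

**(D)** The words $X'_\rho,Y'_\rho$ are disjoint. They meet $P$ only in $X_\rho$ and $Q$ only in $Y_\rho$. They avoid $J_0$, $J_1$ and the replacement words of all other rounds.

In particular, forbidding them preserves our invariant.

**Step 4: two types of round.** The pair $(P'_\rho,Q'_\rho)$ is smaller than $(P,Q)$, so the walk $P'_\rho MQ'_\rho$ is not a path. Thus $M$ meets $X'_\rho\cup Y'_\rho$. Call the common vertices *hits*.

Let $u$ be the last hit in $M_1$, or the last vertex of $P$ if there is none. Let $v$ be the first hit in $M_2$, or the first vertex of $Q$ if there is none. If $u\in P'_\rho$ and $v\in Q'_\rho$, then $P'_\rho[..u]\,\omega(u..v)\,Q'_\rho[v..]$ is a new path with a shorter middle. Therefore one of the following holds. If both do, choose type 1.

*Type 1: the last hit $l_\rho$ in $M_1$ lies on $Y'_\rho$.* The first hit $f_\rho$ in $M_1$ then lies on $X'_\rho$. Otherwise $P'_\rho\,M_1[..f_\rho)\,Q'_\rho[f_\rho..]$ would be old, and equality of states would make $Pm$ old.

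By (S1), $Y'_\rho[l_\rho..]$ meets $P$. Let $c_\rho\in X_\rho$ be its first vertex on $P$, and put $E_\rho=Y'_\rho[l_\rho..c_\rho]$. This path meets $P$ only at $c_\rho$ and, by (S1), avoids $Q$.

*Type 2: the first hit $f_\rho$ in $M_2$ lies on $X'_\rho$.* Let $l_\rho$ be the last hit in $M_2$. By (S2), $X'_\rho[..f_\rho]$ meets $Q$. Let $c_\rho\in Y_\rho$ be its last vertex on $Q$, and put $E_\rho=X'_\rho[c_\rho..f_\rho]$. This path meets $Q$ only at $c_\rho$ and, by (S2), avoids $P$.

In both types $X_\rho$ and $Y_\rho$ are nonempty. Each round also supplies a *bridge* $B_\rho$. This is a path from a position of $P$ in $[i_{\rho-1},i_\rho]$ to a vertex of $Y_\rho$, whose interior lies in $X'_\rho\cup Y'_\rho$ and avoids $\omega$. To obtain it, take a minimal subpath from $P$ to $Q$. In type 1, take it within $Y'_\rho[c_\rho..]$. In type 2, take it within $X'_\rho[..c_\rho]$ preceded by the last vertex of $P_{i_{\rho-1}}$. Its interior avoids $M$ by (S1) and (S2).

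**Step 5: the optional guesses.** Define an old suffix $R_\rho$ as follows.

- If round $\rho$ has type 2, put $R_\rho=P'_\rho[f_\rho..]\,J_1Q^\beta$.
- If it has type 1, wait until round $\rho+1$ is over. Let $R_\rho$ follow $P'_\rho$ from $f_\rho$ to the bridge $B_{\rho+1}$, cross the bridge, and follow $Q$ to $t$.

Let $V_\rho$ be the longest suffix of $\omega[..f_\rho)$ for which $V_\rho R_\rho$ is an old suffix. Fix an old path ending in $V_\rho R_\rho$.

In type 2, take the state $p$ on this path just before $P^{i_\rho}$, and add $\mathrm{Pre}(p)$ to $\mathcal X$ after round $\rho$. In type 1, take the state $p$ just before $Q^{j_{\rho+1}}$, and add $\mathrm{Pre}(p)$ to $\mathcal Y$ after round $\rho+1$. The added set contains $V_\rho$ and avoids the remaining part of $P$ or $Q$, respectively. The invariant is preserved, and we obtain:

**(G)** For $\sigma\ge\rho+2$, the word $V_\rho$ avoids $Y'_\sigma$ if round $\rho$ has type 1, and avoids $X'_\sigma$ if it has type 2.

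**Step 6: the contradiction.** Every round increases both indices, so

$$\alpha\le i_1<|P|\qquad\text{and}\qquad j_6\le\beta.\tag{2}$$

Moreover, $J_0$ and $J_1$ are disjoint, since a common vertex would make $(|P|,0)$ joinable.

Two of the rounds $2,4,6$, say $\rho<\sigma$, have the same type. Their hits are distinct by (D). We compare hits by their order on $M$. All walks below avoid $e$. Their pieces are disjoint where claimed by (D), (2), the properties of $E_\rho$, $E_\sigma$ and the bridges, and the choice of first and last hits.

*(a) Type 1 and $l_\sigma<l_\rho$.* Let $u$ be the first vertex of $M_1(l_\sigma..]$ on $E_\rho$. It exists because $l_\rho\in E_\rho$. Consider

$$P_\alpha J_0\;Q'_\sigma[..l_\sigma]\;M_1(l_\sigma..u)\;E_\rho[u..]\;P'_\sigma(c_\rho..]\;J_1Q^\beta .$$

The segment of $M_1$ has no hit of round $\sigma$ and no vertex of $E_\rho$. The path $E_\rho$ avoids $Q$, and $c_\rho$ lies after $P_\alpha$. So this is an old path. It begins with $P_\alpha J_0Q_{j_\rho}$ and later contains $u\in Y'_\rho$, contrary to (F).

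*(b) Type 1 and $l_\rho<l_\sigma$.* Let $u$ be the first vertex of $E_\sigma$ on $\omega[..f_\rho)$. Either $u\in M_1[..f_\rho)$ or $u=c_\sigma$.

The word $\omega[u..f_\rho)R_\rho$ is a path, because $M_1[..f_\rho)$ has no hit of round $\rho$, and $c_\sigma$ lies after the start of $B_{\rho+1}$. This path is avoided by the walk

$$P_\alpha J_0\;Q'_\rho[..l_\rho]\;M_1(l_\rho..l_\sigma)\;E_\sigma[..u),$$

which leads from $s$ to a predecessor of $u$. Here we use that $M_1(l_\rho..l_\sigma)$ has no hit of round $\rho$, and that $E_\sigma[..u)$ avoids $P$, $Q$ and $M_1[..f_\rho)$. Hence $\omega[u..f_\rho)R_\rho$ is an old suffix. Thus $u\in V_\rho\cap Y'_\sigma$, contrary to (G).

*(c) Type 2 and $f_\sigma<f_\rho$.* Let $u$ be the first vertex of $E_\sigma$ on $M_2[..f_\rho)$. That segment of $M_2$ has no hit of round $\rho$, so $M_2[u..f_\rho)R_\rho$ is a path. It is avoided by the walk

$$P_\alpha J_0\;Q'_\rho[..c_\sigma)\;E_\sigma[..u),$$

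since $Q'_\rho$ avoids $P'_\rho$, the path $E_\sigma$ avoids $P$, and $c_\sigma$ precedes $Q^\beta$. So it is an old suffix. Thus $u\in V_\rho\cap X'_\sigma$, contrary to (G).

*(d) Type 2 and $f_\rho<f_\sigma$.* If $l_\sigma\in X'_\sigma$, then $P'_\sigma[..l_\sigma]\,M_2(l_\sigma..]\,Q'_\sigma$ is an old path. It begins with $P_{i_\rho}$ and later contains $c_\rho\in X'_\rho$, contrary to (F).

So $l_\sigma\in Y'_\sigma$. Let $Z$ follow $P$ from $s$ to $B_{\rho+1}$, cross this bridge, follow $Q'_\sigma$ to $l_\sigma$, and continue with $M_2(l_\sigma..]\,Q[..c_\rho]$. This is a path, because the bridge ends after $c_\rho$ on $Q$.

Let $u$ be the first vertex of $Z$ on $E_\rho$. Either $u\in M_2(l_\sigma..]$ or $u=c_\rho$. Let $v$ be the first vertex of $E_\rho[u..]$ on $M_2[..f_\sigma)$, which exists because $E_\rho$ ends at $f_\rho$. Consider

$$Z[..u]\;E_\rho(u..v]\;M_2(v..f_\sigma)\;P'_\sigma[f_\sigma..]\;J_1Q^\beta .$$

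The two segments of $M_2$ used here lie after $l_\sigma$ and before $f_\sigma$, so they are disjoint and have no hit of round $\sigma$. By the choice of $u$ and $v$, this is an old path. It begins with $P_{i_\rho}$ and later contains $u\in X'_\rho$, contrary to (F).

All four cases are impossible. Therefore $(P,Q)$ is a candidate in one of the seven rounds, and the procedure accepts. □

### 4.2 Construction of the automaton

**Proposition 1.** *The minimal DFA of $\Pi(H)$ can be computed in time polynomial in $|H|+n(\Pi(H))$.*

*Proof.* Assume that $t$ is reachable from $s$. We build a DFA by depth-first search. A call $(v,G)$, where $G$ is a subgraph of $H$, returns a state accepting the words $Z$ for which $vZ$ is a $v$–$t$ path of $G$. The first call is $(s,H)$, and its result is entered from a fresh initial state on the letter $s$. Calls with $v=t$ return one common final state.

For $v\ne t$, first examine each completed state $p$ created by a call at $v$. Let $G_p$ be the union of the $v$–$t$ paths represented by $p$, which can be read from the automaton. The $v$–$t$ paths of $G_p$ are exactly those paths.

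If $G_p\subseteq G$, add the missing arcs of $G$ one at a time and apply Lemma 1 to each. As long as the answers are negative, the set of paths is unchanged, so the same DFA serves for the next test. If all answers are negative, return $p$. This test succeeds exactly when $p$ has the required language.

If no state passes the test, create one. For each successor $v'$ of $v$ from which $t$ is reachable in $G-v$, give it a transition on $v'$ to the result of the call $(v',G-v)$.

Calls that are simultaneously unfinished have different vertices. Hence at most one state is created for each vertex and each nonempty residual of $\Pi(H)$. There are thus at most $|H|\,n(\Pi(H))+1$ states, and polynomially many calls and tests. Finally, minimize the DFA. □

**Theorem 1.** *Suppose that $r\le2$, and that either counting is by windows or $k\le2$. The minimal DFA of $K=L_{k,r}(S)$ can be computed in time polynomial in $\|S\|+n(K)$.*

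*Proof.* Form a digraph $\Gamma$ whose vertices are the states and transitions of $\Delta$, together with $s$ and $t$. Each transition is placed between its source and its target. Add arcs from $s$ to the initial state and from the final states to $t$.

Mark $s$, $t$ and the transitions whose factor has $g=1$. For full counting with $k=2$, also mark the states that are letters with $g=1$. Call a walk *legal* if it repeats no marked vertex. The words of $K$ correspond bijectively to the legal $s$–$t$ walks.

Consider a nonempty prefix of a legal $s$–$t$ walk. Its set of legal continuations is determined by its last vertex $v$ and by the residual of $K$ after the word spelled so far. Hence there are at most $|\Gamma|\,n(K)$ combinations of a last vertex and a continuation set.

Represent such a combination by $(v,R)$, where $R$ is the set of marked vertices occurring in the continuations. The representation is exact: the continuations are the walks on to $t$ whose further marked vertices are distinct and belong to $R$.

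We generate these pairs by search from $s$. After a move from $(v,R)$ to a vertex $v'\neq t$ that is unmarked or in $R$, the available marked vertices are $R_0=R\setminus\{v'\}$. We must find those that can still be used.

Let $H$ have vertex set $R_0$ together with a fresh source that copies $v'$. Join $x$ to $y\in R_0$ when $\Gamma$ has a walk from $x$ to $y$ with unmarked interior. The paths of $H$ from its source to $t$ list exactly the marked vertices of the legal continuations. Every nonempty residual of $\Pi(H)$ after a nonempty prefix is obtained by erasing the unmarked vertices from one of the continuation sets above. Thus $n(\Pi(H))\le|\Gamma|\,n(K)+1$.

Proposition 1 constructs the minimal DFA of $\Pi(H)$ within the required time. The members of $R_0$ that label its transitions form the new set $R$. If $\Pi(H)$ is empty, the move is discarded. The pair at $s$ is computed in the same way.

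Finally, retain the pairs whose vertex is a state of $\Delta$, and contract the intervening transition vertices. A retained pair is final when its state is final in $\Delta$. The result is a DFA for $K$, which we minimize. □

### 4.3 Counting shorter factors

The restriction on $k$ under full counting is necessary. The reduction adapts the hardness of paths avoiding forbidden pairs [4], with the additional requirement that all constraints come from a sample.

**Theorem 2.** *Fix $k\ge3$ and $r\ge2$, with full counting and the alphabet part of the input. Deciding whether $L_{k,r}(S)=S$ is coNP-hard. Unless P = NP, no algorithm computes the minimal DFA of $L_{k,r}(S)$ in time polynomial in its size and $\|S\|$.*

*Proof.* Take a CNF formula with nonempty clauses $C_1,\dots,C_\ell$, where $\ell\ge3$ and no clause contains complementary literals. Introduce letters called *tokens*: one for each pair of complementary literal occurrences, and $\theta_0,\dots,\theta_\ell$.

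A *block* holding tokens $y_1,\dots,y_p$ is a word $z_0y_1z_1\cdots y_pz_p$, whose letters $z_i$ are distinct and private to that block. We pad every block with private tokens to length at least $k$. The blocks are:

- $A_o$, for each literal occurrence $o$, holding the tokens of the pairs that contain $o$;
- $O_j$, for $0\le j\le\ell$, holding $\theta_j$;
- $N_i$, for $0\le i\le\ell$, holding all $\theta_j$ with $j>i+2$, except that $N_0$ omits $\theta_\ell$.

A *route* is a word $N_iA_{o_{i+1}}\cdots A_{o_j}O_j$ without repeated letters, where $i\le j$ and each $o_h$ is an occurrence in $C_h$. Every route has $j\le i+2$ or $(i,j)=(0,\ell)$. A route of the second kind exists exactly when the formula is satisfiable. Let $S$ consist of the polynomially many routes of the first kind. We show that $L_{k,r}(S)$ is the set of all routes.

Any two consecutive blocks of a route are consecutive in some member of $S$. Hence all factors of a route of length at most $k$ occur in $S$, and its prefix and suffix are allowed. No factor repeats, so the route belongs to $L_{k,r}(S)$.

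Conversely, a word of $L_{k,r}(S)$ repeats no letter, since $r\ge2$. It begins at the start of some $N_i$ and ends at the end of some $O_j$. Among any two consecutive letters there is a private letter $z_h$, which fixes their position in the blocks. The allowed factors of length three therefore force the word to complete each block and then enter a permitted next block. So it is a route.

Thus $L_{k,r}(S)=S$ exactly when the formula is unsatisfiable. Since $n(S)\le\|S\|$, an output-polynomial construction would decide this equality: run it for the time allowed for an output of that size, and compare its result with $S$ if it halts. □

## 5 Inference of $(k,r)$-TTSS Languages from Positive Data

For arbitrary parameters we use the sample in two ways. It provides a membership test for $K=L_{k,r}(S)$, and its prefixes provide possible states. We combine them as in Angluin's algorithm [1].

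Let $U=\Pr(S)\cup\{\bot\}$, where $\bot$ acts as a word having no extension in $K$. For a set $T$ of test words, put $\mathrm{row}(u)=\{v\in T:uv\in K\}$. Fix an integer $d\ge1$, and let $p(\|S\|,n(K))$ be a monotone polynomial time bound for Theorem 1.

> **INPUT:** a nonempty sample $S$, and $k,r\ge1$.
>
> **OUTPUT:** a minimal DFA $A$ with $S\subseteq L(A)\subseteq L_{k,r}(S)$.
>
> **METHOD:**
>
> 1. Compute the description of $K=L_{k,r}(S)$.
> 2. If the assumptions of Theorem 1 hold, run its algorithm for $p(\|S\|,(\|S\|+1)^d)$ steps. If it halts, return its result.
> 3. Set $T=\{\lambda\}$. While there are $u,u'\in U$ with equal rows, $a\in\Sigma$ and $v\in T$ such that exactly one of $uav,u'av$ is in $K$, add $av$ to $T$.
> 4. Build a DFA $A'$ whose states are the rows of $U$. Its initial state is $\mathrm{row}(\lambda)$, and its final states are the rows containing $\lambda$. On $a$, move from $\mathrm{row}(u)$ to $\mathrm{row}(ua)$ whenever the latter is a state.
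> 5. If $S\subseteq L(A')\subseteq K$, return the minimal DFA of $L(A')$. Otherwise return the minimal DFA of $S$.

**Fig. 1.** Inference algorithm for $(k,r)$-TTSS languages.

**Theorem 3.** *The algorithm of Figure 1 meets its output specification in time polynomial in $\|S\|$. If $S$ determines $L$, it returns the minimal DFA of $L$ in each of the following cases:*

1. *$S$ visits every state of that DFA.*
2. *$r\le2$, counting is by windows or $k\le2$, and $n(L)\le(\|S\|+1)^d$.*

*In particular, for all $k$ and $r$ it identifies the $(k,r)$-TTSS languages in the limit.*

*Proof.* Every addition in step 3 splits a class of equal rows in $U$. Hence there are fewer than $|U|$ additions, and all test words have length at most $|U|$. At termination, the transitions of step 4 are well defined. The membership and inclusion tests take polynomial time by Section 3. Steps 2 and 5 ensure the output specification.

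Case 2 follows from Theorem 1. In case 1, every residual of $K=L$ is the residual of an element of $U$. We show by induction that $A'$ reaches $\mathrm{row}(x)$ on every word $x$. Choose $u\in U$ with the same residual as $x$. Then $\mathrm{row}(u)=\mathrm{row}(x)$ and $\mathrm{row}(ua)=\mathrm{row}(xa)$, and the latter is a state. This proves the induction step. Hence $L(A')=L$.

Every positive presentation of $L$ eventually satisfies case 1 with a determining sample, and continues to do so. □

The state-merging hypothesis of [13] is a deterministic quotient of the prefix tree acceptor, and its language is contained in $L_{k,r}(S)$, with short words treated as in Section 3. If that hypothesis accepts $L$, then $S$ determines $L$ and visits every state of its minimal DFA. Our algorithm therefore succeeds on every sample on which that algorithm does.

### 5.1 Example of run

Let $k=r=2$, $\ell\ge2$, and

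$$L=\{a_1,b_1\}\{a_2,b_2\}\cdots\{a_\ell,b_\ell\}.$$

Take the four words $a_1a_2\cdots a_\ell$, $b_1b_2\cdots b_\ell$, $a_1b_2a_3\cdots$ and $b_1a_2b_3\cdots$. They contain every factor of $L$ of length at most two, and each such factor receives the bound one. Thus they determine $L$. They also visit all $\ell+1$ states of its minimal DFA, which our algorithm returns.

In this language, the last letter and the factor counts determine a prefix uniquely. The state-merging algorithm of [13] therefore merges no states and accepts only its sample. It needs all $2^\ell$ words of $L$. The counter automaton of [13] has at least $2^\ell$ states.

### 5.2 Data complexity

**Corollary 1.** *Let $L$ be a nonempty $(k,r)$-TTSS language with $n=n(L)$, and let $\mu$ be its number of distinct factors of length at most $k$.*

1. *Our algorithm has a characteristic sample for $L$ of size at most $\tau(L)+2n^2$, and $\tau(L)=O(\mu nkr)$.*
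2. *Suppose another algorithm outputs DFA in time at most $(\|S\|+1)^d$ and has characteristic samples for all $(k,r)$-TTSS languages. Each of its characteristic samples $C$ for $L$ determines $L$ and satisfies $n\le(\|C\|+1)^d$. Hence our bound is polynomial in $\|C\|$.*
3. *Under the assumptions of Theorem 1, every such $C$ is also characteristic for our algorithm with parameter $d$.*

*Proof.* Every state is visited by a word of $L$ of length at most $2n-2$. Adding one such word per state to a smallest determining sample gives the first bound, by Theorem 3.

To bound $\tau(L)$, take the words of $L$ shorter than $k-1$, and one word for each prefix and each suffix of length $k-1$ that occurs. For each counted factor that occurs in the longer words, add one of them attaining its largest count, truncated at $r$. These $O(\mu)$ words determine $L$. Each can be chosen of length $O(nkr)$, by a shortest-path argument in the product of the minimal DFA with a string-matching automaton and a counter.

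For part 2, let $L'=L_{k,r}(C)\subseteq L$, and let $C'$ be characteristic for $L'$ for the other algorithm. On $C\cup C'$, that algorithm must return a DFA for both $L$ and $L'$. Thus $L=L'$. It also writes a DFA for $L$ on input $C$, so $n\le(\|C\|+1)^d$.

Both conditions pass to larger samples of $L$. Part 3 now follows from case 2 of Theorem 3. □

## 6 Conclusions

For all given $k$ and $r$, the minimal automata of $(k,r)$-TTSS languages can be inferred in polynomial time from characteristic samples whose size is optimal up to a polynomial for each target. For $r\le2$, with window counting or $k\le2$, the minimal automaton of the smallest language containing any sample can be built in output-polynomial time. With full counting, $k\ge3$, $r\ge2$ and an unrestricted alphabet, this is impossible unless P = NP.

We have not settled whether the output-polynomial construction extends to $r\ge3$ under window counting or for $k\le2$. The polynomial in Lemma 1 has high degree, and we make no claim about its practical performance.
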